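# The Range of the Weierstrass Condition for Mixed Constraints without Bounded Slope

Claude

*Autonomous unpublished manuscript*

**Abstract**

The maximum principle of Boccia, de Pinho and Vinter imposes a bounded slope condition on the mixed constraint even at controls that the minimizer never uses. We ask how much of the Weierstrass condition survives without it, when the endpoint set is an arbitrary closed set. We consider a constraint $v\in G(\xi)$ with closed graph, attached to an unused value of a finite-valued control, where $\xi$ is a part of the state that vanishes along the minimizer. Call $v_0\in G(0)$ *finitely Lipschitz* if, for each $N$ and each neighborhood of $v_0$, $G$ has selections in that neighborhood, with a common Lipschitz constant, on all $N$-point sets near $0$.

For every such $G$ and every $v_0$ that is not finitely Lipschitz, we construct a problem with $C^1$ dynamics and linear cost in which no multiplier set, normal or abnormal, satisfies the Weierstrass inequality at $v_0$. Conversely, if the values of $G$ are convex, or have boundedly many points, one multiplier set satisfies the inequality at all finitely Lipschitz points. The converse allows Lipschitz data, a pure state constraint, and mixed constraints of bounded slope for the other control values. For these two classes of constraints the range of the Weierstrass condition is therefore determined exactly.

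**Key Words:** Optimal Control, Mixed Constraints, State Constraints, Weierstrass Condition, Lipschitz Selections.

**AMS Subject Classifications:** 49K15, 49K21, 54C65

## 1 Introduction

The maximum principle makes two kinds of assertion. The costate inclusion and the transversality condition involve derivatives of the data along the minimizer. The Weierstrass condition compares the optimal control with other controls, and involves no derivatives. Under a mixed constraint, not every control that is admissible at the optimal state can serve in this comparison, because it may cease to be admissible when the state is perturbed. The question is which controls can serve.

Clarke and de Pinho [8] partition the control as $u=(v,w)$ and write the constraint as
$$(x(t),v(t))\in S(t,w(t)).$$
Boccia, de Pinho and Vinter [4] add a pure state constraint. Both papers admit any closed endpoint set. Both obtain the Weierstrass condition on a region where $S(t,w)$ satisfies Clarke's bounded slope condition [6], and they require this for every $w$, although the costate inclusion involves only the optimal one. For differential inclusions, Ioffe [11] showed that pseudo-Lipschitz behavior near the comparison velocity is enough. Lipschitz selections were used for a related purpose by Kaśkosz and Łojasiewicz [12], and smooth mixed constraints are treated under weak regularity assumptions in [1]. All these are sufficient conditions. The recent papers [3, 9, 13] concern a different difficulty, loss of regularity along the minimizer itself.

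One might expect much less to be needed. With smooth endpoint constraints and no mixed constraint, the non-optimal vector fields need only be continuous in the state. This is the Łojasiewicz refinement; see [2]. However, results of that type rest on topological arguments. Bressan [5] constructed two closed sets that meet at a single point although a Boltyanskii cone to one is strongly transversal to the Clarke cone to the other. Sussmann [15] deduced that topological versions of the maximum principle can fail when transversality is expressed by normal cones to a closed set. These examples are the closest precedents for the present work. In them, the dynamics and the target are designed together.

Here the constraint is given in advance, in the time-independent form $v\in G(\xi)$, and it applies to a value of $w$ that the minimizer does not use. We identify a set $\mathcal F(G)\subset G(0)$ beyond which the Weierstrass condition cannot be extended, whatever the multifunction $G$ with closed graph (Thm. 2.4). We then show that it does extend to all of $\mathcal F(G)$ when the values of $G$ are convex or have boundedly many points (Thm. 3.1). In the convex case, $\mathcal F(G)$ is the closure of the set of values at $0$ of local Lipschitz selections. In the finite case, it can contain points through which there is no continuous selection and no subconstraint of bounded slope.

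The main step is Lemma 4.1. It turns the absence of Lipschitz selections on finite sets into a multivalued contraction that avoids the constraint, and the endpoint set is assembled from the graphs of such contractions. The convex case of Thm. 3.1 uses the finiteness principle of Fefferman and Shvartsman [10].

**Notation:** $\mathbb B$ is the open Euclidean unit ball, $d_A$ is the distance to $A$, and $\operatorname{Gr}$ denotes a graph. Lipschitz continuity of a multifunction refers to the Hausdorff distance. The proximal and limiting normal cones are $N^P$ and $N^L$, and $N^C:=\operatorname{co}N^L$. The limiting subdifferential and the Clarke generalized gradient are $\partial_L$ and $\partial_C$; see [7, 16]. The set $\partial_x^>h(t,x)$ consists of the limits of gradients $\nabla_xh(t_i,x_i)$ with $(t_i,x_i)\to(t,x)$ and $h(t_i,x_i)>0$.

## 2 An Obstruction for a General Mixed Constraint

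Consider the problem
$$
(P)\quad\begin{cases}
\text{Minimize } \ell(x(0),x(1))+\int_0^1\Lambda(t,x(t),v(t),w(t))\,dt\\
\text{over } x\in W^{1,1}([0,1];\mathbb R^n)\text{ and measurable } u=(v,w)\text{ such that}\\
\quad\dot x(t)=f(t,x(t),v(t),w(t)),\quad v(t)\in\mathbb R^m,\quad w(t)\in W(t)\ \text{ a.e.},\\
\quad(x(t),v(t))\in S(t,w(t))\ \text{ a.e.},\\
\quad h(t,x(t))\le0\ \text{ for all } t,\qquad (x(0),x(1))\in E.
\end{cases}
$$
A process $(x,u)$ is *feasible* if it satisfies the constraints and its running cost is integrable. Let $(\bar x,\bar v,\bar w)$ be a $W^{1,1}$ local minimizer: for some $\bar\epsilon>0$, it is optimal among feasible processes with $\|x-\bar x\|_{W^{1,1}}\le\bar\epsilon$. Put $X(t):=\bar x(t)+\bar\epsilon\mathbb B$. We use the following hypotheses.

**(H1):** $\ell$ is Lipschitz near $(\bar x(0),\bar x(1))$ and $E$ is closed. $W(\cdot)$ is measurable, and its values are subsets of a finite set $W_0$. Each $S(\cdot,w)$ is measurable and closed-valued.

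**(H2):** $h$ is upper semicontinuous, and $h(t,\cdot)$ is Lipschitz on $X(t)$, uniformly in $t$.

**(H3):** $(f,\Lambda)$ is measurable in $t$. There is an integrable $k(\cdot)\ge1$ such that $(f,\Lambda)(t,\cdot,\cdot,w)$ is $k(t)$-Lipschitz on $X(t)\times\mathbb R^m$ for each $w\in W_0$.

**(BS)$_w$:** There is $k_S>0$ such that, for a.e. $t$ and all $(x,v)\in S(t,w)$ with $x\in X(t)$,
$$(\alpha,\beta)\in N^P_{S(t,w)}(x,v)\implies|\alpha|\le k_S|\beta|.$$

Write $H_{\lambda^0}(t,x,v,w,q):=q\cdot f(t,x,v,w)-\lambda^0\Lambda(t,x,v,w)$. A *multiplier set* consists of $p\in W^{1,1}$, a finite Borel measure $\mu\ge0$, a number $\lambda^0\ge0$ and a bounded Borel function $\gamma$ such that

(a): $\lambda^0+\|p\|_{L^\infty}+\|\mu\|=1$,

(b): $(-\dot p(t),0)\in\partial_CH_{\lambda^0}(t,\cdot,\cdot,\bar w(t),q(t))(\bar x(t),\bar v(t))-N^C_{S(t,\bar w(t))}(\bar x(t),\bar v(t))$ a.e.,

(c): $\gamma(t)\in\operatorname{co}\partial_x^>h(t,\bar x(t))$ $\mu$-a.e., and $\operatorname{supp}\mu\subset\{t:h(t,\bar x(t))=0\}$,

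(d): $(q(0),-q(1))\in\lambda^0\partial_L\ell(\bar x(0),\bar x(1))+N^L_E(\bar x(0),\bar x(1))$.

Here $q(0):=p(0)$ and $q(t):=p(t)+\int_{[0,t]}\gamma\,d\mu$ for $t>0$. The *Weierstrass inequality at* $(v,w)$ is
$$H_{\lambda^0}(t,\bar x(t),v,w,q(t))\le H_{\lambda^0}(t,\bar x(t),\bar v(t),\bar w(t),q(t)).\tag{2.1}$$
We call $(v,w)$ *admissible at* $t$ if $w\in W(t)$ and $(\bar x(t),v)\in S(t,w)$. The following is a case of [4, Thm. 2.2], with infinite radius.

**Theorem 2.1 (Boccia, de Pinho and Vinter)** *Assume (H1)–(H3), and (BS)$_w$ for all $w\in W_0$. Then there is a multiplier set such that, for a.e. $t$, (2.1) holds at every admissible $(v,w)$.*

We now withdraw (BS)$_w$ for one value of $w$. Let $G:\mathbb R^{n_0}\rightsquigarrow\mathbb R^m$ have closed graph. Empty values are allowed.

**Definition 2.2** A *$G$-problem* is a problem (P), together with a $W^{1,1}$ local minimizer and a value $w^*\in W_0$, such that:

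- the state is $x=(\xi,x')$ with $\xi\in\mathbb R^{n_0}$, and $S(t,w^*)=\{(x,v):v\in G(\xi)\}$;
- $\bar\xi\equiv0$ and $\bar w(t)\ne w^*$ a.e.;
- (H1)–(H3) hold, and (BS)$_w$ holds for all $w\neq w^*$;
- $t\mapsto(f,\Lambda)(t,\bar x(t),\bar v(t),w)$ is integrable for each $w\in W_0$.

Every $G$-problem has a multiplier set, as we see by deleting $w^*$ and applying Thm. 2.1. At issue is whether (2.1) can also be required at $(v_0,w^*)$, for a given $v_0\in G(0)$.

**Definition 2.3** A point $v_0\in G(0)$ is *finitely Lipschitz* if, for every $\rho>0$ and every integer $N\geq 1$, there exist $K,\delta>0$ with the following property. On each set $A\subset\delta\mathbb B$ of at most $N$ points there is a $K$-Lipschitz function $g:A\to\mathbb R^m$ with
$$g(a)\in G(a)\cap(v_0+\rho\bar{\mathbb B})\quad\text{for all }a\in A.$$
The set of such points is denoted by $\mathcal F(G)$.

**Theorem 2.4 (General Obstruction)** *Let $G$ have closed graph and let $v_0\in G(0)\setminus\mathcal F(G)$. Then there is a $G$-problem for which no multiplier set satisfies (2.1) at $(v_0,w^*)$ for a.e. $t$. It can be chosen so that:*

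*(i) $W(t)\equiv\{0,1\}$, $w^*=1$, and there is no mixed constraint for $w=0$;*

*(ii) $f$ is of class $C^1$, $\ell$ is linear, $\Lambda\equiv0$ and $h\equiv-1$;*

*(iii) $\bar x\equiv0$ is the only feasible state trajectory;*

*(iv) $N^P_E(0,0)=N^L_E(0,0)=N^C_E(0,0)$, and this cone is a linear subspace.*

The proof occupies Section 4.

**Comments.**

(i): By (iv), the failure cannot be repaired by using any other cone between the proximal and the Clarke normal cones in (d). By (iii), it cannot be repaired by restricting attention to global minimizers.

(ii): If $G$ is pseudo-Lipschitz near $(0,v_0)$, then $v_0\in\mathcal F(G)$. To see this, choose the values of $g$ successively along a minimal spanning tree of $A$. If $G=\{g\}$ with $g$ continuous, then $g(0)\in\mathcal F(G)$ exactly when $g$ is Lipschitz near $0$. Thus *every* continuous $g$ that is not Lipschitz near $0$ gives a counterexample.

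(iii): It is not enough to test pairs of points, or the convex hull of $G$. For scalar $\xi$, put $G(0)=\{0\}$ and
$$G(\xi)=\{\,l|\xi|:\ l\in\{1,2,3\},\ 1/|\xi|\notin(l,l+1)+3\mathbb Z\,\}\quad(\xi\ne0).$$
Any two points share a value of $l$, and $2|\xi|$ is a Lipschitz selection of $\operatorname{co}G$. But the three points $(3j+l+\frac12)^{-1}$, $l=1,2,3$, share no value of $l$. They lie within $O(j^{-2})$ of one another, while every selection on them has oscillation of order at least $j^{-1}$. So $0\notin\mathcal F(G)$, and Thm. 2.4 applies.

## 3 Exact Conditions for Constraints with Convex or Finite Sections

The bound of Thm. 2.4 is attained under either of the following hypotheses.

**(C):** $G(\xi)$ is convex for every $\xi$.

**(F):** There is an integer $J$ such that $G(\xi)$ has at most $J$ points for every $\xi$.

Hypothesis (C) covers systems of equations and inequalities that are affine in $v$, with no rank or Slater condition. Hypothesis (F) covers polynomial systems that have finitely many solutions $v$ for each $\xi$, of any multiplicity.

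**Theorem 3.1 (Extended Weierstrass Condition)** *Let $G$ have closed graph and satisfy (C) or (F). Then every $G$-problem has a multiplier set such that, for a.e. $t$, (2.1) holds at every admissible $(v,w)$ for which $w\ne w^*$ or $v\in\mathcal F(G)$.*

**Corollary 3.2 (Exact Range)** *Let $G$ have closed graph and satisfy (C) or (F), and let $v_0\in G(0)$. The following are equivalent:*

*(i) every $G$-problem has a multiplier set satisfying (2.1) at $(v_0,w^*)$ for a.e. $t$ such that $w^*\in W(t)$;*

*(ii) $v_0\in\mathcal F(G)$.*

*Under (C), they are also equivalent to:*

*(iii) $v_0=\lim_j g_j(0)$, where each $g_j$ is a Lipschitz selection of $G$ on some neighborhood of $0$.*

Both results are proved in Section 5.

**Comments.**

(i): The linear equation $(\xi_1^2+\xi_2^4)v=\xi_1^2\xi_2$ satisfies (C). Its unique solution for $\xi\neq0$ obeys $|g(\xi)|\le|\xi|$. However, $g(0,t)=0$ and $g(t^2,t)=t/2$, so $\mathcal F(G)$ is empty. The Weierstrass inequality can thus fail at a control that can be kept admissible by a continuous correction of size $O(|\xi|)$.

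(ii): Under (F), Thm. 3.1 reaches controls that are inaccessible to selections and to the bounded slope condition. For scalar $\xi$, put $G(0)=\{0\}$ and
$$G(\xi)=\{2^j:\ j\in\mathbb Z,\ |\xi|/2\le2^j\le2|\xi|\}\quad(\xi\neq0).$$
The graph consists of the origin and isolated horizontal segments, so there is no continuous selection near $0$. Every closed subset of the graph that contains the origin has proximal normals $(\alpha,0)\ne0$ at, or arbitrarily near, the origin.

Nevertheless $0\in\mathcal F(G)$. Given a set $A$ of at most $N$ points, choose $c\in[0,1)$ so that the numbers $c+\log_2|a|$, $a\in A\setminus\{0\}$, are at distance at least $1/(2N)$ from $\mathbb Z$. Set $g(a)=2^{\lfloor c+\log_2|a|\rfloor}$ and $g(0)=0$. If $g(a)>g(a')$, then $|a'|\le2^{-1/N}|a|$. Hence $g$ has Lipschitz constant at most $2/(1-2^{-1/N})$.

(iii): We do not know whether Thm. 3.1 holds for every $G$ with closed graph. No characterization is claimed for time-dependent $G$.

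## 4 Proof of Thm. 2.4

Fix $\rho>0$ and $N\ge2$ for which no pair $K,\delta$ has the property in Definition 2.3, and put
$$\Gamma(\xi):=G(\xi)\cap(v_0+\rho\bar{\mathbb B}).$$
In the problem to be constructed, a process must use $w^*$ at several positions $\xi=s_i$. At each position the state records an average $z_i$ of a function $\varphi(v)$. The endpoint constraint then prescribes the positions in terms of the records, in a way that no process can meet. This prescription must have a small Lipschitz constant, so that it creates no additional normal vectors.

**Lemma 4.1** *For each $\varepsilon\in(0,1)$ there exist a smooth function $\varphi:\mathbb R^m\to\mathbb R^{2N}$ with $|\varphi|\le\varepsilon$ and $|\nabla\varphi|\le\varepsilon$, and an $\varepsilon$-Lipschitz multifunction*
$$\Psi:(\mathbb R^{2N})^N\rightsquigarrow(\mathbb R^{n_0})^N$$
*with nonempty compact values in $\varepsilon\bar{\mathbb B}$, such that*
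$$s\in\Psi(z)\implies z_i\notin\operatorname{co}\varphi(\Gamma(s_i))\ \text{ for some }i\in\{1,\dots,N\}.\tag{4.1}$$

If $\Gamma$ had a Lipschitz selection near $0$, Nadler's fixed point theorem [14] would exclude (4.1) for small $\varepsilon$. The lemma is a converse to that observation. It matters that the dimensions do not depend on $\varepsilon$.

**Proof.** Put $\kappa:=N^4/\varepsilon$ and $C:=8N^2/\varepsilon$, and take $\delta>0$ with $8N^2(N+1)\kappa\delta\le\varepsilon$. There is a set $A\subset\delta\mathbb B$ of at most $N$ points on which $\Gamma$ has no selection with Lipschitz constant $4C(N+1)\kappa$. If $A=\{a\}$, then $\Gamma(a)=\emptyset$, and we take $\varphi=0$ and $\Psi\equiv\{(a,\dots,a)\}$. Assume that $A$ has at least two points.

*Step 1: A tree of clusters.* We use the standard single-linkage ultrametric, rounded to powers of $N+1$. For $a\ne a'$ in $A$, let $\theta(a,a')$ be the least $\theta\in(N+1)^{\mathbb Z}$ such that $a$ and $a'$ are joined by a chain in $A$ with steps of length at most $\theta/\kappa$. Put $\theta(a,a)=0$. Concatenation of chains gives the ultrametric inequality, and
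$$\frac{\kappa|a-a'|}{N}\le\theta(a,a')\le(N+1)\kappa|a-a'|.\tag{4.2}$$

Define *clusters* recursively, starting from $A$. If a cluster $T$ is not a singleton, let $\theta_T$ be its $\theta$-diameter. Its *children* are the classes of the equivalence relation $\theta(a,a')<\theta_T$ on $T$, and there are at least two of them. Consequently there are at most $2N-2$ clusters other than $A$, and the set $\Theta$ of the numbers $\theta_T$ has at most $N-1$ elements. If $T$ is the smallest cluster containing $a\ne a'$, then $\theta(a,a')=\theta_T$.

Define compact sets, in the manner of the refinements used in [10], by
$$\Gamma_{\{a\}}:=\Gamma(a),\qquad\Gamma_T:=\bigcap_{T'\text{ child of }T}\big(\Gamma_{T'}+C\theta_T\bar{\mathbb B}\big).$$
Then $\Gamma_A=\emptyset$. Otherwise we could descend the tree and choose $v_T\in\Gamma_T$ with $|v_{T'}-v_T|\le C\theta_T$ for each child $T'$ of $T$. The diameters decrease geometrically, so $|v_{\{a\}}-v_T|\le2C\theta_T$ for $a\in T$. This gives $|v_{\{a\}}-v_{\{a'\}}|\le4C\theta(a,a')$, which by (4.2) contradicts the choice of $A$.

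*Step 2: The function $\varphi$.* For each cluster $T'\neq A$, with parent $T$, choose a smooth $\chi_{T'}:\mathbb R^m\to[0,1]$ such that
$$\chi_{T'}=0\text{ on }\Gamma_{T'},\qquad\chi_{T'}=1\text{ outside }\Gamma_{T'}+C\theta_T\bar{\mathbb B},\qquad|\nabla\chi_{T'}|\le\frac2{C\theta_T}.$$
Put $\chi_A\equiv1$. A point outside $\Gamma_T$ lies outside $\Gamma_{T'}+C\theta_T\bar{\mathbb B}$ for some child $T'$. Hence, for every non-singleton cluster $T$,
$$\chi_T\le\sum_{T'\text{ child of }T}\chi_{T'}.\tag{4.3}$$
Let $\varphi$ have the components $2N\theta_T\chi_{T'}$, one for each $T'\ne A$, followed by zeros. Then
$$|\varphi|\le4N^2\theta_A\le\varepsilon,\qquad|\nabla\varphi|\le8N^2/C=\varepsilon.$$

Let $Z$ be the closed convex hull of $\varphi(\mathbb R^m)$. For $y\in Z$, let $Y_{T'}(y)$ be the component of $y$ indexed by $T'$, divided by $2N\theta_T$. Put $Y_A\equiv1$. By (4.3), $Y_T\le\sum_{T'}Y_{T'}$ on $Z$.

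Let $n_T$ be the number of clusters strictly contained in $T$, so that $n_T=\sum_{T'}(n_{T'}+1)$, the sum being over the children. Say that $y\in Z$ *refutes* $T$ if $Y_T(y)>n_T/(2N)$. We have three properties.

(R1): Every $y\in Z$ refutes $A$, since $n_A\le2N-2$.

(R2): If $y$ refutes a non-singleton $T$, then some child $T'$ is refuted by every $y'\in Z$ with $|y'-y|\le\theta_T$. Indeed, some child has $Y_{T'}(y)>(n_{T'}+1)/(2N)$, and $Y_{T'}$ has Lipschitz constant $1/(2N\theta_T)$.

(R3): If $y$ refutes $\{a\}$, then $y\notin\operatorname{co}\varphi(\Gamma(a))$, since $Y_{\{a\}}$ vanishes on that set.

*Step 3: Following a moving point.* For $i\in\{1,\dots,N\}$ and $\theta\in(N+1)^{\mathbb Z}$, define the grid
$$L_i(\theta):=\theta\,(\mathbb Z+i/N).$$
Since $(N+1)i/N=i+i/N$, these grids are nested: $L_i(\theta)\subset L_i(\theta')$ when $\theta'\le\theta$.

Let $\zeta:\mathbb R\to Z^N$ be 1-Lipschitz. Fix $i$ and $\tau\in\mathbb R$. For a non-singleton cluster $T$, let $\tau_T$ be the last point of $L_i(\theta_T)$ not exceeding $\tau$.

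We descend the tree, starting from $A$ by (R1). Suppose we have reached a non-singleton $T$ that is refuted by $\zeta_i(\tau_T)$. Move to the first child $T'$, in a fixed ordering, that has the property in (R2) for $y=\zeta_i(\tau_T)$. This child is refuted by $\zeta_i(\tau')$ for all $\tau'\in[\tau_T,\tau]$. If $T'$ is not a singleton, this interval contains $\tau_{T'}$, because the grids are nested. So the descent continues, and it ends at a point $a_i(\tau)\in A$ such that
$$\zeta_i(\tau)\text{ refutes }\{a_i(\tau)\}.\tag{4.4}$$

The function $a_i$ is constant on the half-open cells of the finest grid $L_i(\min\Theta)$, and is right continuous. At a jump time $\tau'$, write $\theta_{\tau'}:=\theta(a_i(\tau'-),a_i(\tau'))\in\Theta$. Then
$$\tau'\in L_i(\theta_{\tau'}).\tag{4.5}$$
Indeed, the descents just before $\tau'$ and at $\tau'$ separate at a cluster $T$ with $\theta_T=\theta_{\tau'}$, and the choice made at $T$ depends only on $\tau_T$.

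*Step 4: Removing the jumps.* Define
$$s_i(\tau):=a_i(\tau)-\sum_{\tau'\le\tau}\big(a_i(\tau')-a_i(\tau'-)\big)\Big(1-\frac{N(\tau-\tau')}{\theta_{\tau'}}\Big)^+,$$
where the sum is over the jump times of $a_i$. This function is continuous and piecewise affine. By (4.5), each $\theta\in\Theta$ contributes at most one nonzero term, and it contributes none unless
$$\tau\in L_i(\theta)+[0,\theta/N).\tag{4.6}$$
Each term has size at most $2\delta$ and, by (4.2), slope at most $N^2/\kappa$. Therefore $s^\zeta:=(s_1,\dots,s_N)$ has Lipschitz constant at most $N^4/\kappa=\varepsilon$, and $|s^\zeta|\le2N^2\delta\le\varepsilon$.

For given $\tau$ and $\theta$, exactly one index $i$ satisfies (4.6). There are $N$ indices and at most $N-1$ elements of $\Theta$. So for every $\tau$ there is an index $i$ with $s_i(\tau)=a_i(\tau)$. By (4.4),
$$s^\zeta(\tau)\in Q(\zeta(\tau)),\qquad Q(z):=\bigcup_{i=1}^N\{s:\ s_i\in A\text{ and }z_i\text{ refutes }\{s_i\}\}.$$
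Each set $Q(z)$ is closed, since $A$ is finite. Note also that $s^\zeta(\tau)$ depends only on the restriction of $\zeta$ to $(-\infty,\tau]$. In the language of differential games, $\zeta\mapsto s^\zeta$ is a nonanticipating strategy.

*Step 5: The multifunction.* For $z\in Z^N$, put
$$\Psi(z):=\operatorname{cl}\{s^\zeta(\tau):\ \zeta:\mathbb R\to Z^N\text{ is 1-Lipschitz},\ \tau\in\mathbb R,\ \zeta(\tau)=z\}.$$
This is a nonempty compact subset of $Q(z)\cap\varepsilon\bar{\mathbb B}$, so (4.1) follows from (R3).

Suppose $\zeta(\tau)=z$, and let $z'\in Z^N$. Let $\zeta'$ agree with $\zeta$ up to time $\tau$, then travel straight to $z'$ at unit speed, and then stay there. We have $s^{\zeta'}(\tau)=s^\zeta(\tau)$. Hence the point $s^{\zeta'}(\tau+|z-z'|)\in\Psi(z')$ lies within $\varepsilon|z-z'|$ of $s^\zeta(\tau)$. Taking closures and exchanging $z$ and $z'$, we see that $\Psi$ is $\varepsilon$-Lipschitz on $Z^N$.

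Finally, extend $\Psi$ by composing it with the nearest-point projection onto $Z^N$. For $z\notin Z^N$, some $z_i$ lies outside $Z$, so (4.1) is automatic. $\square$

**Joining the scales.** For $j\ge1$, let $\varphi_j,\Psi_j$ be given by Lemma 4.1 with $\varepsilon=8^{-j}$. Take a smooth $\beta:\mathbb R\to[0,1]$ that equals $1$ on $[1,2]$ and has support in $(3/4,3)$. Put $\beta_j(\sigma):=\beta(2^j\sigma)$. Distinct functions $\beta_j$ whose indices have the same parity have disjoint supports, and every $\sigma\in(0,1]$ has $\beta_j(\sigma)=1$ for some $j$.

For $e\in\{0,1\}$, define
$$\Phi^e(\sigma,v):=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\beta_j(\sigma)\varphi_j(v),\qquad\Omega^e(\sigma,z^e):=\sum_{j\equiv e\ (\mathrm{mod}\ 2)}\beta_j(\sigma)\Psi_j(z^e/\sigma),$$
where a term with $\beta_j(\sigma)=0$ is read as zero. The first series converges uniformly with its first derivatives, so $\Phi^e$ is $C^1$, bounded and Lipschitz. For $z=(z^0,z^1)$, put
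$$\Omega(\sigma,z):=\Omega^0(\sigma,z^0)\times\Omega^1(\sigma,z^1).$$

On $\{|z|\le R\}$, the term of index $j$ in $\Omega^e$ has Lipschitz constant at most $C_R4^j8^{-j}$, with $C_R$ independent of $j$. Thus $\Omega$ is locally Lipschitz with nonempty compact values, and its graph is closed. Only large indices contribute near $\sigma=0$, so the Lipschitz constant of $\Omega$ on a ball about the origin tends to zero with the radius. Also, $\Omega(\sigma,z)=\{0\}$ for $\sigma\le0$, and $|s|=O(|\sigma|^3)$ for $s\in\Omega(\sigma,z)$.

If a multifunction is $\varepsilon$-Lipschitz near a point, each proximal normal $(\alpha,\alpha')$ to its graph above that point satisfies $|\alpha|\le\varepsilon|\alpha'|$. This follows by moving the argument in the direction $\alpha$ in the proximal inequality. Hence all limiting normals to $\operatorname{Gr}\Omega$ at the origin have zero $(\sigma,z)$-component. Conversely, all such vectors are proximal normals, by the cubic bound. So
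$$N^P_{\operatorname{Gr}\Omega}(0)=N^L_{\operatorname{Gr}\Omega}(0)=\{0\}\times(\mathbb R^{n_0})^{2N}.\tag{4.7}$$

**The problem.** Take disjoint closed intervals $I_1,\dots,I_{2N}\subset(0,1)$ of positive length, and smooth functions as follows:

- $b_i\ge0$ is supported in $I_i$ and has integral $1$;
- $c_i$ equals $1$ on $I_i$, and vanishes at $0$ and on the other intervals;
- $\chi:\mathbb R^m\to[0,1]$ is supported in $v_0+\rho\bar{\mathbb B}$, and $\chi(v_0)=1$.

The state is $x=(\xi,\sigma,s,r,z)$, with $\sigma\in\mathbb R$ and blocks $s_i\in\mathbb R^{n_0}$, $r_i\in\mathbb R$, $z_i\in\mathbb R^{2N}$ for $i=1,\dots,2N$. Put $e(i)=0$ for $i\le N$ and $e(i)=1$ otherwise, and split $s=(s^0,s^1)$ and $z=(z^0,z^1)$ accordingly. Consider
$$
\begin{cases}
\text{Minimize }-\sigma(1)\text{ subject to}\\
\dot\sigma=0,\qquad\dot s=0,\qquad\dot\xi=\sum_i\dot c_i(t)s_i,\\
\dot r_i=w\,b_i(t)\chi(v),\qquad\dot z_i=w\,b_i(t)\chi(v)\,\Phi^{e(i)}(\sigma,v),\\
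w\in\{0,1\},\qquad v\in G(\xi)\text{ whenever }w=1,\\
(x(0),x(1))\in E:=E_0\times E_1,
\end{cases}
$$
where
$$E_0:=\{\xi=0,\ r=0,\ z=0\},\qquad E_1:=\{r_1=\dots=r_{2N}=\sigma,\ s\in\Omega(\sigma,z)\}.$$
The process $\bar x\equiv0$, $\bar v\equiv0$, $\bar w\equiv0$ is feasible. Assertions (i) and (ii), and the regularity hypotheses of Definition 2.2, hold by construction. By (4.7) and a linear change of coordinates,
$$N^P_{E_1}(0)=N^L_{E_1}(0)=\{x:\ s=0,\ r_1=\dots=r_{2N}=\sigma\}^\perp.\tag{4.8}$$
This proves (iv).

**Feasible trajectories.** Along any feasible process, $\sigma$ and $s$ are constant, $\xi=s_i$ on $I_i$, and $\sigma=r_i(1)\in[0,1]$.

Suppose $\sigma>0$. Choose $j$ with $\beta_j(\sigma)=1$, and let $e$ be its parity. For each $i$, the probability measure $\sigma^{-1}w(t)b_i(t)\chi(v(t))\,dt$ is concentrated on times at which $v(t)\in\Gamma(s_i)$. Since $\Gamma(s_i)$ is compact,
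$$z_i(1)/\sigma\in\operatorname{co}\varphi_j(\Gamma(s_i))\quad\text{whenever }e(i)=e.$$
But the endpoint constraint gives $s^e\in\Psi_j(z^e(1)/\sigma)$, which contradicts (4.1).

Therefore $\sigma=0$. It follows that $s=0$ and that $\xi$, $r$ and $z$ vanish identically. This proves (iii), and shows that we have a $G$-problem.

**Absence of multipliers.** Take any multiplier set. Since $h\equiv-1$, we have $\mu=0$ and $q=p$. By (b), the components $p_\xi,p_\sigma,p_r,p_z$ are constant, and $\dot p_{s_i}=-\dot c_ip_\xi$. Condition (d) at $t=0$ gives $p_\sigma=0$ and $p_s(0)=0$. At $t=1$, by (4.8), it gives
$$p_\xi=0,\qquad p_z=0,\qquad\sum_ip_{r_i}=\lambda^0.$$
In particular, $p_s\equiv0$. If (2.1) holds at $(v_0,1)$ for a.e. $t$, then $p_{r_i}\le0$ for every $i$. Since $\lambda^0\ge0$, this forces $\lambda^0=0$ and $p_r=0$, contrary to (a). $\square$

## 5 Proof of Thm. 3.1 and Corollary 3.2

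The distance from $v$ to $G(\xi)$ need not be continuous in $\xi$, so it cannot serve as a Lipschitz penalty. We replace it by a function that may be positive on the constraint set, but that can always be decreased at unit rate by moving onto that set.

We use the following result [10, Thm. 1.1]. *Let a multifunction on a metric space have nonempty compact convex values in $\mathbb R^m$. If its restriction to every set of at most $2^m$ points has a $K$-Lipschitz selection, then it has a selection with Lipschitz constant at most $c(m)K$.*

**Lemma 5.1** *Assume (C) or (F). Let $v_0\in\mathcal F(G)$ and $\eta>0$. Then there exist $\delta>0$ and a Lipschitz function $\psi:\delta\mathbb B\times\mathbb R^m\to[0,\infty)$ such that $\psi(0,v_0)\le\eta$ and*
$$\text{for each }(\xi,v)\text{ there is }v'\in G(\xi)\text{ with }\ \psi(\xi,v')+|v-v'|\le\psi(\xi,v).\tag{5.1}$$

**Proof.** Under (C), use Definition 2.3 with $\rho=\eta$ and $N=2^m$. The theorem just quoted gives a Lipschitz selection $g$ of $G(\cdot)\cap(v_0+\eta\bar{\mathbb B})$ on $\delta\mathbb B$. Take $\psi(\xi,v)=|v-g(\xi)|$.

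Under (F), put $N_0=0$ and $N_{j+1}=1+JN_j$. Take $K,\delta$ from Definition 2.3 with $\rho=2^{-J}\eta$ and $N=N_{J+1}$. For $\xi\in\delta\mathbb B$, define $G^0(\xi):=G(\xi)\cap(v_0+\rho\bar{\mathbb B})$ and
$$G^{j+1}(\xi):=\{v\in G^0(\xi):\ d_{G^j(\xi')}(v)\le K|\xi-\xi'|\text{ for all }\xi'\in\delta\mathbb B\}.$$
The choice $\xi'=\xi$ shows that $G^{j+1}(\xi)\subset G^j(\xi)$.

We claim that, for each $v\in G^0(\xi)\setminus G^j(\xi)$, there is a set $A_j(\xi,v)\subset\delta\mathbb B$ of at most $N_j$ points such that no $K$-Lipschitz selection of $G^0$ on $\{\xi\}\cup A_j(\xi,v)$ takes the value $v$ at $\xi$. This is vacuous for $j=0$. Suppose it holds for $j$. Then, for every $\xi'$, the set
$$B_j(\xi'):=\{\xi'\}\cup\bigcup_{v'\in G^0(\xi')\setminus G^j(\xi')}A_j(\xi',v')$$
has at most $N_{j+1}$ points, and every $K$-Lipschitz selection of $G^0$ on it maps $\xi'$ into $G^j(\xi')$. If $v\notin G^{j+1}(\xi)$, choose $\xi'$ with $d_{G^j(\xi')}(v)>K|\xi-\xi'|$ and take $A_{j+1}(\xi,v)=B_j(\xi')$. This proves the claim.

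By the choice of $N$, a $K$-Lipschitz selection exists on $B_J(\xi)$. So $G^J(\xi)\ne\emptyset$ for every $\xi\in\delta\mathbb B$.

For $1\le i\le J$, put
$$D_i(\xi,v):=\inf\{|v-v'|+K|\xi-\xi'|:\ (\xi',v')\in\operatorname{Gr}G^i\},\qquad\psi:=\sum_{i=1}^J2^{J-i}D_i.$$
Each $D_i$ is $K$-Lipschitz in $\xi$, is 1-Lipschitz in $v$, and vanishes on $\operatorname{Gr}G^i$. The definition of $G^i$ gives $D_i(\xi,v)\ge d_{G^{i-1}(\xi)}(v)$. Also $\psi(0,v_0)\le2^J\rho=\eta$.

Fix $(\xi,v)$. The $J+1$ nested sets $G^0(\xi)\supset\dots\supset G^J(\xi)$ are nonempty and have at most $J$ points. Hence $G^{j-1}(\xi)=G^j(\xi)$ for some $j\in\{1,\dots,J\}$. Let $v'$ be a point of this set nearest to $v$. When $v$ is replaced by $v'$:

- each $D_i$ with $i\le j$ falls to zero;
- $D_j$ falls by at least $|v-v'|$;
- each $D_i$ with $i>j$ rises by at most $|v-v'|$.

Since $2^{J-j}-\sum_{i>j}2^{J-i}=1$, we obtain (5.1). $\square$

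**Proof of Theorem 3.1.** We combine Lemma 5.1 with the usual penalization argument based on Ekeland's principle; see [16].

By state augmentation we may assume that $\Lambda\equiv0$. If $\mathcal F(G)$ is empty, delete $w^*$ and apply Thm. 2.1. Otherwise let $(v^i)$ be a dense sequence in $\mathcal F(G)$. Property (5.1) is preserved under finite minima. So for each integer $\nu\ge1$ there are $\delta_\nu\in(0,\bar\epsilon)$ and a Lipschitz function $\psi^*_\nu\geq0$ on $\delta_\nu\mathbb B\times\mathbb R^m$ that satisfies (5.1) and
$$\psi^*_\nu(0,v^i)\le1/\nu\quad\text{for }i\le\nu.$$

*Step 1: The penalty.* Put $\psi_\nu(t,x,v,w^*):=\psi^*_\nu(\xi,v)$. For $w\ne w^*$, delete $w$ from $W(t)$ whenever $S(t,w)$ has no point with $x\in X(t)$, and set $\psi_\nu=0$ there. This affects neither minimality nor the conclusion. In the remaining cases put
$$\psi_\nu(t,x,v,w):=\inf\{|v-v'|:\ (x,v')\in S(t,w)\}.$$

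This last function does not depend on $\nu$. It is measurable in $t$, lower semicontinuous in $(x,v)$, and not identically infinite on $X(t)\times\mathbb R^m$. Let $(\alpha,\beta)$ be a proximal subgradient at $(x,v)$, and let $v'$ attain the infimum. Then $|\beta|\le1$. The function is at most $|v-v'|$ on $S(t,w)+(0,v-v')$, so $(\alpha,\beta)\in N^P_{S(t,w)}(x,v')$. Hence $|\alpha|\le k_S$.

A proper lower semicontinuous function on an open convex set is Lipschitz if its proximal subgradients are bounded [7, Thm. 1.7.3]. So $\psi_\nu(t,\cdot,\cdot,w)$ is $(1+k_S)$-Lipschitz on $X(t)\times\mathbb R^m$ for $w\neq w^*$. Taking limits of proximal subgradients, we also obtain
$$\partial_C\psi_\nu(t,\cdot,\cdot,\bar w(t))(\bar x(t),\bar v(t))\subset N^C_{S(t,\bar w(t))}(\bar x(t),\bar v(t)).\tag{5.2}$$
For every $w\in W(t)$, the penalty now has property (5.1) relative to the sections of $S(t,w)$. Let $L_\nu\ge1$ be a common Lipschitz constant for the functions $\psi_\nu(t,\cdot,\cdot,w)$.

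*Step 2: Ekeland's principle.* Let $\mathcal X_\nu$ consist of the triples $(x,v,w)$ that satisfy the differential equation and
$$w(t)\in W(t)\text{ a.e.},\qquad k|v-\bar v|\in L^1,\qquad\|x-\bar x\|_{W^{1,1}}\le\delta_\nu/2.$$
Give it the metric
$$\Delta:=|x(0)-x'(0)|+\int_0^1\big(k|v-v'|+\mathbf 1_{\{w\ne w'\}}\big)\,dt.$$
By Gronwall's inequality and the integrability assumption in Definition 2.2, $\mathcal X_\nu$ is complete and the map $(x,v,w)\mapsto x\in W^{1,1}$ is continuous. Choose $\eta=\eta_\nu\in(0,1/(\nu+1)]$ so small that every triple within distance $\eta$ of the minimizer satisfies
$$\|x-\bar x\|_{W^{1,1}}<\delta_\nu/2,\qquad L_\nu\Big(\|x-\bar x\|_{L^\infty}+\int_{\{w\ne\bar w\}}k\,dt\Big)\le\frac1\nu.\tag{5.3}$$

Put $\ell_\nu:=\ell-\ell(\bar x(0),\bar x(1))+\eta^2$ and
$$M(x):=\max\Big\{\ell_\nu(x(0),x(1)),\ d_E(x(0),x(1)),\ \max_th(t,x(t))\Big\}.$$
The functional $M(x)+\int k\psi_\nu\,dt$ is nonnegative, is lower semicontinuous by Fatou's lemma, and equals $\eta^2$ at the minimizer. Ekeland's principle gives a triple $(x_\nu,v_\nu,w_\nu)$, within distance $\eta$ of the minimizer, that minimizes this functional plus $\eta$ times the distance to $(x_\nu,v_\nu,w_\nu)$.

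Introduce a scalar state $c$ with $\dot c=0$, and put $c_\nu:=M(x_\nu)\ge0$. Then $(x_\nu,c_\nu,v_\nu,w_\nu)$ is a $W^{1,1}$ local minimizer of
$$\max\{\ell_\nu,d_E,c(1)\}+\eta|x(0)-x_\nu(0)|+\int_0^1\big(k\psi_\nu+\eta k|v-v_\nu|+\eta\mathbf 1_{\{w\ne w_\nu\}}\big)\,dt,$$
subject to the dynamics, to $w(t)\in W(t)$, and to $h(t,x(t))-c^+\le0$. This problem has free endpoints and no mixed constraint, and Thm. 2.1 applies to it.

The absolutely continuous costate of $c$ is constant and vanishes at $0$, so it is zero. At points where $h-c^+>0$ we have $h>0$, and the derivative of $h-c^+$ in $c$ has modulus at most $1$. The sum and max rules therefore give $p_\nu,\mu_\nu,\gamma_\nu$, the associated $q_\nu$, and a cost multiplier $\lambda_\nu=\lambda_\nu^0+\lambda_\nu^1+\lambda_\nu^2$ with nonnegative summands, such that
$$\lambda_\nu+\|p_\nu\|_{L^\infty}+\|\mu_\nu\|=1,\qquad\lambda_\nu^2\le\|\mu_\nu\|,\qquad\gamma_\nu(t)\in\operatorname{co}\partial_x^>h(t,x_\nu(t))\ \ \mu_\nu\text{-a.e.},\tag{5.4}$$
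$$(q_\nu(0),-q_\nu(1))\in\lambda_\nu^0\partial_L\ell+\lambda_\nu^1\partial_Ld_E+\lambda_\nu\eta\bar{\mathbb B},\tag{5.5}$$
$$(-\dot p_\nu,0)\in\partial_C(q_\nu\cdot f)-\lambda_\nu k\,\partial_C\psi_\nu+\eta k\bar{\mathbb B}\quad\text{a.e.}\tag{5.6}$$
All subdifferentials are evaluated along $(x_\nu,v_\nu,w_\nu)$, and those in (5.6) are taken in $(x,v)$. Moreover, $\lambda_\nu^1=0$ unless $d_E(x_\nu(0),x_\nu(1))=c_\nu$. Finally, for a.e. $t$, the pair $(v_\nu(t),w_\nu(t))$ maximizes
$$q_\nu\cdot f(t,x_\nu,v,w)-\lambda_\nu\big(k\psi_\nu(t,x_\nu,v,w)+\eta k|v-v_\nu|+\eta\mathbf 1_{\{w\ne w_\nu\}}\big)\tag{5.7}$$
over $\mathbb R^m\times W(t)$.

*Step 3: Nontriviality.* Put $R_\nu:=\lambda_\nu^0+\|p_\nu\|_{L^\infty}+\|\mu_\nu\|$. In this step and the next, $C$ denotes constants independent of $\nu$. We have $\sup_t|q_\nu(t)|\le CR_\nu$.

Suppose $c_\nu>0$. Then either $\lambda_\nu^1=0$, or $d_E>0$ at the endpoints and the elements of $\partial_Ld_E$ are unit vectors. In both cases (5.5) gives $\lambda_\nu^1\le CR_\nu+\eta\lambda_\nu$. With (5.4), this yields
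$$(1-\eta)\lambda_\nu\le CR_\nu.\tag{5.8}$$

Suppose instead $c_\nu=0$. Then $x_\nu$ satisfies the endpoint and pure state constraints, and its cost is lower than that of $\bar x$. So the mixed constraint fails on a set of positive measure. At almost every time in that set, (5.1) supplies a point $v'\ne v_\nu(t)$. Comparing $(v',w_\nu(t))$ with the maximizer in (5.7), we find
$$\lambda_\nu k(1-\eta)|v'-v_\nu|\le|q_\nu|\,k\,|v'-v_\nu|.$$
Thus (5.8) holds in this case too.

Since $\eta\le1/2$ and $\lambda_\nu+R_\nu\ge1$, the numbers $R_\nu$ are bounded away from zero.

*Step 4: Passage to the limit.* We extract subsequences without relabelling. We may assume that $x_\nu\to\bar x$ uniformly, that $v_\nu\to\bar v$ a.e., that $w_\nu(t)=\bar w(t)$ eventually for a.e. $t$, and that the scalar multipliers converge.

By (5.6), $|\dot p_\nu|\le Ck$ where $w_\nu=\bar w$. By (5.3), the integral of $|\dot p_\nu|$ over the remaining times tends to zero. So we may assume that $p_\nu\to p$ uniformly and $\dot p_\nu\to\dot p$ weakly in $L^1$.

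We may also assume that the images of $\mu_\nu$ under $t\mapsto(t,\gamma_\nu(t))$ converge weakly$^*$. The multifunction $\operatorname{co}\partial_x^>h$ is bounded and has closed graph near the minimizer, so the limit measure is supported in
$$\{(t,\gamma):\ \gamma\in\operatorname{co}\partial_x^>h(t,\bar x(t))\}.$$
Let $\mu$ be its marginal in $t$, and let $\gamma(t)$ be its conditional mean. Then (c) holds, because $\partial_x^>h(t,\bar x(t))$ is empty when $h(t,\bar x(t))<0$. Also $\|\mu_\nu\|\to\|\mu\|$, and $q_\nu\to q$ at both endpoints and a.e.

Condition (d) follows from (5.5), since $\partial_Ld_E\subset N_E^L$ on $E$. For a.e. $t$, the penalty in (5.6) is eventually independent of $\nu$. Condition (b) therefore follows from Mazur's lemma, upper semicontinuity of generalized gradients, and (5.2). By Step 3, the limiting multipliers can be rescaled to satisfy (a).

It remains to prove (2.1). Fix $t$ outside the exceptional null sets. Let $(v,w)$ be admissible at $t$, with either $w\ne w^*$ or $v=v^i$ for some $i$. Then (5.3) and the choice of $\psi_\nu^*$ give
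$$\psi_\nu(t,x_\nu(t),v,w)\to0.$$
The penalty at $(v_\nu(t),w_\nu(t))$ is nonnegative, so (5.7) yields (2.1) in the limit. By continuity in $v$, (2.1) extends from the points $v^i$ to all of $\mathcal F(G)$. $\square$

**Proof of Corollary 3.2.** The equivalence of (i) and (ii) follows from Thms. 2.4 and 3.1. Under (C), the first paragraph of the proof of Lemma 5.1 shows that (ii) implies (iii). Conversely, a local Lipschitz selection $g$ with $|g(0)-v_0|<\rho$ takes values in $v_0+\rho\bar{\mathbb B}$ near $0$. Its restrictions to finite sets verify Definition 2.3. $\square$
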